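\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Fs}{\mathcal{F}_{\mathrm{sh}}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ld}{L^2(D)}
\newcommand{\hd}{H^1_0(D)}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\spt}{\operatorname{supp}}

\begin{document}

\title{Fixed domain approximation of non-smooth shape optimization problems: the sharp Sobolev order for the convergence of the states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a planar shape optimization problem of tracking type whose state equation contains a monotone, possibly non-differentiable nonlinearity. In \cite{b1}, a given optimal shape function is approximated by minimizers of fixed domain control problems with a proximal term of Sobolev order $s$. Weak convergence of the states is obtained there for $s\in(1,2]$, under sign conditions on the data. We determine how far $s$ can be lowered for these minimizers, that is, for global minimizers and for minimizers on a fixed $L^2$-ball. For a Lipschitz observation set and without sign conditions, the controls converge for all $s\in(0,2]$, and the states converge strongly in $H^1$ for all $s\in[1/2,2]$. The value $1/2$ is sharp. For the nonlinearity $\max\{\cdot,0\}$ and any non-negative weight of the volume term, we construct data, violating the sign conditions, for which the unit disc is the only optimal shape and yet, for every $s\in(0,1/2)$, the states converge weakly to a function that is the state of no admissible shape. This limit solves the state equation with an additional measure carried by a Cantor set.
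\end{abstract}

\section{Introduction}
In shape optimization, the state equation is posed on the domain that one is trying to find. Fixed domain methods avoid this difficulty by extending the equation to a holdall domain and replacing the Dirichlet condition with a large potential, see e.g.\ \cite{npt}. If the shapes are described as sublevel sets of functions, the result is an optimal control problem in a function space. Such an approximation is useful only if it reproduces the optimal state along with the optimal geometry.

The convergence of the states is a delicate matter. Holes of vanishing total area can leave a so-called strange term in the limit equation \cite{cm,dm}, and the relaxation of a Dirichlet shape optimization problem involves measures \cite{bd}. Thus, shape functions may converge in $L^2$ while their states have the wrong limit. For non-smooth state equations, Betz \cite{b1} rules this out by means of a Sobolev norm in the objective. Her scheme is the basis of the optimality conditions in \cite{b2,b3}, whereas the later work \cite{b4} derives necessary conditions without any approximation.

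Our purpose is to find out exactly how strong this Sobolev norm has to be. The problem under consideration is
\begin{equation}\tag{$P_\Omega$}\label{psh}
\left.\begin{aligned}
\min_{\Omega\in\OO}\quad&\int_E(y_\Omega-y_d)^2\,dx+\alpha|\Omega|,\\
\text{s.t.}\quad&-\Delta y_\Omega+\beta(y_\Omega)=f\ \text{ in }\Omega,\qquad y_\Omega=0\ \text{ on }\partial\Omega.
\end{aligned}\quad\right\}
\end{equation}
Here $D\subset\R^2$ is the holdall domain, $E$ is a Lipschitz observation domain, and $\OO$ consists of the $C^2$ domains with $E\subset\Omega\Subset D$. The function $\beta$ is non-decreasing and locally Lipschitz continuous, and $\alpha\ge0$. Writing the shapes as $\{g<0\}$ turns \eqref{psh} into a control problem \eqref{p}, see section \ref{sec:2}. Following the adapted penalization method \cite{barbu}, a local minimizer $\bar g$ of \eqref{p} is approximated in \cite{b1} by means of
\begin{equation}\tag{$P_\e$}\label{pe}
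\left.\begin{aligned}
\min_{g\in\FF}\quad&\int_E(y-y_d)^2\,dx+\alpha\int_D(1-H_\e(g))\,dx+\frac12\|g-\bar g\|_\WW^2,\\
\text{s.t.}\quad&-\Delta y+\beta(y)+\frac1\e H_\e(g)y=f+\e g\ \text{ in }D,\qquad y=0\ \text{ on }\partial D,
\end{aligned}\quad\right\}
\end{equation}
where $H_\e$ is a smoothed Heaviside function and
\[
\WW:=\ld\cap H^s(D\setminus\bar E),\qquad \FF:=\{g\in\WW:g\le0\text{ a.e.\ in }E\}.
\]
The main results \cite[Thm.\,5.2, Cor.\,5.4]{b1} are proved by minimizing \eqref{pe} over a fixed $\ld$-ball around $\bar g$, or globally if $\bar g$ is a global minimizer. We call such minimizers an \emph{approximating family}. They converge to $\bar g$, and their states converge weakly to the optimal state, provided that $s\in(1,2]$ and
\begin{equation}\label{sign}
\big(f\ge\beta(0)\ \text{ and }\ y_d\le0\big)\qquad\text{or}\qquad\big(f\le\beta(0)\ \text{ and }\ y_d\ge0\big).
\end{equation}
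A variant with a different one-sided condition is stated in \cite{b3}, again for $s>1$. The requirement $s>1$ enters through the embedding $H^s\hookrightarrow L^\infty$, and \cite[Rem.\,4.4]{b1} describes it as essential for the convergence of the states. We know of no earlier result on this convergence for $s\le1$.

We show that the threshold is $s=1/2$. For $s\in(0,2]$, the controls of an approximating family always converge, and the states behave as follows.
\begin{itemize}
\item If $s\ge1/2$, they converge strongly in $\hd$ to the optimal state, without any sign condition. Under \eqref{sign}, the same holds for all $s>0$ if $\{\bar g<0\}$ is connected (Theorem \ref{thm:pos}).
\item For $\beta=\max\{\cdot,0\}$ and each $\alpha\ge0$, there are data with a unique optimal shape such that, for every $s<1/2$, the states converge weakly to a function that is not the state of any admissible shape. This happens for each parametrization of the optimal shape and each approximating family (Theorem \ref{thm:neg}).
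\end{itemize}

The value $1/2$ comes from the following balance. Raising $g$ above zero on an interior square of side $\sqrt\e$ creates a potential of mass up to one. It costs about $\e^{1-s}$ in the proximal term. On the other hand, the penalization perturbs the objective by up to a multiple of $\sqrt\e$. Hence, for $s<1/2$, a minimizer may profit from such artificial holes. To make it do so, we build a problem that has a second, non-classical optimal state with a smaller penalization error. This state must be reproduced with fewer holes than any power of $1/\e$, which is why its strange term lives on a Cantor set of dimension zero and positive capacity. At $s=1/2$, a potential of bounded mass is affordable, but it has to concentrate at points, and points have no capacity.

The paper is structured in the following way. Section \ref{sec:2} fixes the setting. In section \ref{sec:3} we bound the proximal term by $C\sqrt\e$, using the perforated domains of \cite{dm}. Section \ref{sec:4} is devoted to the construction of the example. The main results are stated and proved in section \ref{sec:5}. The cut-off functions needed for $s\ge1/2$ are provided in Appendix \ref{app}.

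\section{The shape optimization problem and its approximation}\label{sec:2}
We first state the standing hypotheses and then recall the framework of \cite{b1}.

\begin{assumption}[The data]\label{assu}
The set $D\subset\R^2$ is a bounded $C^{1,1}$ domain and $E\Subset D$ is a Lipschitz domain. Further, $f\in\ld$, $y_d\in L^2(E)$, $\alpha\ge0$, and $\beta:\R\to\R$ is non-decreasing and locally Lipschitz continuous.
\end{assumption}

Lipschitz regularity of $E$ is not listed in \cite{b1}. We use it for $|\partial E|=0$ and for the extension and embedding theorems on $D\setminus\bar E$. Throughout, $s\in(0,2]$ and $\|\cdot\|^2_\WW:=\|\cdot\|^2_{\ld}+\|\cdot\|^2_{H^s(D\setminus\bar E)}$, with the Sobolev--Slobodeckij norm. The parameter $\e>0$ is always small enough, and $C$ denotes constants independent of $\e$. We write $v^\pm:=\max\{\pm v,0\}$. The open disc of radius $t$ around $x$ is $B_t(x)$, and $B_t:=B_t(0)$.

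\subsection{The state equations}
For an open set $U\subset D$ and $0\le\mu\in L^\infty(D)$, let $y(U,\mu)\in H^1_0(U)$ be the solution of
\[
-\Delta y+\beta(y)+\mu y=f\quad\text{in }U,
\]
extended by zero. By comparison, $|y(U,\mu)|$ is bounded by the solution in $\hd$ of $-\Delta v=|f-\beta(0)|$. Together with the energy estimate, this gives
\begin{equation}\label{apriori}
\|y(U,\mu)\|_{L^\infty(D)}+\|y(U,\mu)\|_{\hd}+\int_D\mu\,y(U,\mu)^2\,dx\le C,
\end{equation}
with $C$ independent of $U$ and $\mu$. The monotonicity of $\beta$ then yields
\begin{equation}\label{lipmu}
\|y(U,\mu_1)-y(U,\mu_2)\|_{\hd}\le C\|\mu_1-\mu_2\|_{\ld}.
\end{equation}
We will often write $\beta(y_1)-\beta(y_2)=c\,(y_1-y_2)$, where the difference quotient $c$ is non-negative and bounded. The \emph{torsion function} $w_\mu\in\hd\cap H^2(D)$ is the solution of $-\Delta w+\mu w=1$ in $D$. It is non-negative and continuous on $\bar D$.

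\subsection{The control problems}
The admissible shape functions are
\[
\Fs:=\{g\in C^2(\bar D):\ g<0\text{ in }E,\ \ |\nabla g|+|g|>0\text{ in }D,\ \ g>0\text{ on }\partial D\}.
\]
For $g\in\Fs$, the open set $\Omega_g:=\{g<0\}\Subset D$ is of class $C^2$ and has boundary $\{g=0\}$. With $\cS(g):=y(\Omega_g,0)$, the control problem reads
\begin{equation}\tag{$P$}\label{p}
\min_{g\in\Fs}\ \JJ(g):=\|\cS(g)-y_d\|^2_{L^2(E)}+\alpha|\Omega_g|.
\end{equation}
We solve the state equation on all components of $\Omega_g$, while \cite{b1} keeps only the one containing $E$. The functional $\JJ$ is the same in both cases. We use the following facts from \cite[Lem.\,2.10, Prop.\,2.11, Prop.\,3.1]{b1}. Each $\Omega\in\OO$ has a \emph{parametrization}, i.e., some $g\in\Fs$ with $\Omega_g=\Omega$. Every parametrization of an optimal shape is a global minimizer of \eqref{p}. The set $\Fs$ is dense in $\{g\in\ld:g\le0\text{ a.e.\ in }E\}$.

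The smoothed Heaviside function is $H_\e(v):=H_1(v/\e)$, where
\[
H_1(t):=0\ \ (t\le0),\qquad H_1(t):=t^2(3-2t)\ \ (0<t<1),\qquad H_1(t):=1\ \ (t\ge1).
\]
We set $\mu_\e(g):=H_\e(g)/\e$ and denote by $S_\e(g)$ the state in \eqref{pe}. The reduced objective of \eqref{pe} is $j_\e(g):=J_\e(g)+\frac12\|g-\bar g\|^2_\WW$, with
\[
J_\e(g):=\|S_\e(g)-y_d\|_{L^2(E)}^2+\alpha\int_D(1-H_\e(g))\,dx.
\]
It is convenient to drop the source term $\e g$. Let $\widehat S_\e(g):=y(D,\mu_\e(g))$, and define $\widehat J_\e$ like $J_\e$, with $\widehat S_\e$ in place of $S_\e$. By the monotonicity of $\beta$,
\begin{equation}\label{hat}
\|S_\e(g)-\widehat S_\e(g)\|_{\hd}+|J_\e(g)-\widehat J_\e(g)|\le C\e
\end{equation}
uniformly for $g$ in a bounded subset of $\ld$.

\begin{definition}[Approximating families]\label{def:fam}
Let $r\in(0,\infty]$. We call $\bar g\in\Fs$ \emph{optimal with radius $r$} if $\JJ(\bar g)\le\JJ(g)$ for all $g\in\Fs$ with $\|g-\bar g\|_{\ld}\le r$. An \emph{approximating family} $\{\bar g_\e\}$ for $\bar g$ consists of minimizers of $j_\e$ on $\{g\in\FF:\|g-\bar g\|_{\ld}\le r/2\}$, for some fixed such $r$.
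\end{definition}

For $r=\infty$, these are the global minimizers of \eqref{pe}. Approximating families exist for each $s>0$, by the direct method. Indeed, let $g_n\weakly g$ in $\WW$ with $g_n\in\FF$. Then $g_n\to g$ in $L^2(D\setminus\bar E)$, and $H_\e(g_n)=H_\e(g)=0$ in $E$. Hence $H_\e(g_n)\to H_\e(g)$ in $\ld$ and $J_\e(g_n)\to J_\e(g)$.

The first assertion of the next lemma is obtained as in \cite[Sec.\,4.2]{b1}.

\begin{lemma}\label{lem:weak}
Let $g\in\Fs$ and $g_\e\to g$ in $\ld$. Then $H_\e(g_\e)\to\mathbf 1_{D\setminus\Omega_g}$ in $L^1(D)$, and all weak accumulation points of $y_\e:=\widehat S_\e(g_\e)$ in $\hd$ belong to $H^1_0(\Omega_g)$. If $y_\e\weakly\cS(g)$, then $y_\e\to\cS(g)$ in $\hd$.
\end{lemma}
\begin{proof}
Since $|\{g=0\}|=0$, the bounded functions $H_\e(g_\e)$ converge in measure to $\mathbf 1_{\{g>0\}}$. By \eqref{apriori}, $\int_DH_\e(g_\e)y_\e^2\,dx\le C\e$. Thus each weak accumulation point vanishes a.e.\ outside the $C^2$ set $\Omega_g$ and belongs to $H_0^1(\Omega_g)$. If $y_\e\weakly\cS(g)$, then
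\[
\|\nabla y_\e\|_{\ld}^2\le\int_D(f-\beta(y_\e))y_\e\,dx\to\|\nabla\cS(g)\|^2_{\ld},
\]
which gives strong convergence.
\end{proof}

\section{Convergence of the controls}\label{sec:3}
In this section, $\bar g$ is optimal with radius $r$. The goal is the following auxiliary estimate, which requires neither \eqref{sign} nor $s>1$.

\begin{proposition}\label{prop:val}
For each $s\in(0,2]$ and each approximating family,
\[
|J_\e(\bar g_\e)-\JJ(\bar g)|+\|\bar g_\e-\bar g\|^2_\WW\le C\sqrt\e.
\]
\end{proposition}

We prepare its proof with three lemmas. The first two follow known lines: torsion functions are used to estimate differences of resolvents in \cite{bucur}, and this is combined with barriers to estimate penalization errors in \cite{bv}.

\begin{lemma}\label{lem:tors}
Let $0\le\mu\in L^\infty(D)$, and let $U\Subset D$ be an open set of class $C^2$. If $w_\mu\le t$ in $D\setminus U$, then $\|y(D,\mu)-y(U,\mu)\|_{\ld}\le Ct$, where $C$ is independent of $\mu$, $U$ and $t$.
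\end{lemma}
\begin{proof}
Put $y_1:=y(D,\mu)$ and $y_2:=y(U,\mu)$, and let $c$ be the corresponding difference quotient. Then
\[
h:=f-\beta(y_1)+cy_1=f-\beta(y_2)+cy_2
\]
satisfies $\|h\|_{\ld}\le C$ by \eqref{apriori}. We have $y_1-y_2=Th$, where $T$ is the difference of the inverses of $-\Delta+\mu+c$ with Dirichlet conditions on $D$ and on $U$. The operator $T$ is symmetric in $\ld$, and it preserves non-negativity by the maximum principle. The function $T1$ is subharmonic in $U$ and satisfies $T1\le w_\mu\le t$ outside $U$. Hence $0\le T1\le t$ in $D$. So $T$ has norm at most $t$ in $L^\infty(D)$, by symmetry in $L^1(D)$, and by interpolation in $\ld$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $g\in\Fs$. There is $C>0$, depending on $g$, such that $|\{0\le g<\e\}|\le C\e$ and $w_{\mu_\e(g)}\le C\sqrt\e$ in $D\setminus\Omega_g$.
\end{lemma}
\begin{proof}
On $\{0\le g\le\e\}$, the function $|\nabla g|$ is bounded away from zero. This gives the first estimate and shows that the $C^2$ sets $\{g<\e\}\Subset D$ satisfy a uniform exterior disc condition. Let $w\in H^1_0(\{g<\e\})$ solve $-\Delta w=1$, and extend it by zero. The usual barrier gives $w\le C\operatorname{dist}(\cdot,\{g=\e\})$. Thus $w\le C\e$ outside $\Omega_g$, and the interior normal derivative satisfies $|\partial_nw|\le C$ on $\{g=\e\}$.

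Fix $\lambda>0$ with $\lambda\|\nabla g\|_{L^\infty(D)}\le1/2$ and set
\[
W:=w+V+\e,\qquad V:=L\sqrt\e\,\exp\big(-\lambda(g-\e)^+/\sqrt\e\big).
\]
In $\{g<\e\}$ we have $-\Delta W=1$. In $\{g>\e\}$ we have
\[
-\Delta W+\frac W\e=1+\frac V\e\big(1-\lambda^2|\nabla g|^2+\lambda\sqrt\e\,\Delta g\big)\ge1.
\]
On $\{g=\e\}$, the distribution $-\Delta W$ has the line density $L\lambda|\nabla g|-|\partial_nw|$, which is non-negative for a large $L$ independent of $\e$. Therefore $-\Delta W+\mu_\e(g)W\ge1$ in $D$, and $w_{\mu_\e(g)}\le W$.
\end{proof}

For the third lemma we need a special case of a theorem of Dal Maso and Malusa \cite{dm}. Let $U\subset\R^2$ be bounded and open, and let $0\le\mu\in L^\infty(U)$ have compact support. Divide the plane into squares of side $1/n$. At the centre of each square $P$ with $\int_P\mu\,dx>0$, place the closed disc whose capacity relative to the inscribed disc of $P$ is $\int_P\mu\,dx$. Let $T_n$ be the union of these discs. Then, for every $h\in L^2(U)$, the solutions of $-\Delta u_n=h$ in $H^1_0(U\setminus T_n)$ converge weakly in $H_0^1(U)$ to the solution of $-\Delta u+\mu u=h$. The radii are $(2n)^{-1}\exp(-2\pi/\int_P\mu\,dx)$, so the discs are disjoint and $|T_n|\to0$.

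\begin{lemma}\label{lem:relax}
Let $U$ be a smooth open set with $\bar E\subset U\Subset D$ and $\|\bar g\|_{L^2(U\triangle\Omega_{\bar g})}<r$. If $0\le\mu\in L^\infty(D)$ vanishes in $E$, then
\[
\JJ(\bar g)\le\|y(U,\mu)-y_d\|^2_{L^2(E)}+\alpha|U|.
\]
\end{lemma}
\begin{proof}
Assume first that $\mu=0$, and choose $g_0\in\Fs$ with $\Omega_{g_0}=U$. The function that vanishes on $U\triangle\Omega_{\bar g}$ and equals $\bar g$ elsewhere is non-positive in $U$ and non-negative outside $U$. We approximate it in $\ld$ by $\varphi\in C_c^\infty(D\setminus\partial U)$ with the same signs. For $\tau>0$, the function $g:=\varphi+\tau g_0$ belongs to $\Fs$ and $\Omega_g=U$. For suitable $\varphi$ and $\tau$ we have $\|g-\bar g\|_{\ld}<r$, whence $\JJ(\bar g)\le\JJ(g)$, as claimed.

In the general case, \eqref{lipmu} allows us to assume that $\mu$ has compact support in $U\setminus\bar E$. For large $n$, the first part applies to $U\setminus T_n$. By \eqref{apriori}, a subsequence of $y_n:=y(U\setminus T_n,0)$ converges in $\ld$ to some $y$, and $\beta(y_n)\to\beta(y)$ in $\ld$. The inverse Laplacians on $U\setminus T_n$ are uniformly bounded in $L^2$. So the quoted theorem with $h=f-\beta(y)$ shows that $y=y(U,\mu)$. Letting $n\to\infty$ finishes the proof.
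\end{proof}

\noindent\emph{Proof of Proposition \ref{prop:val}.}
Lemma \ref{lem:layer}, Lemma \ref{lem:tors} with $U=\Omega_{\bar g}$, and \eqref{hat} give
\begin{equation}\label{upper}
j_\e(\bar g_\e)\le j_\e(\bar g)\le\JJ(\bar g)+C\sqrt\e.
\end{equation}
In particular, $\{\bar g_\e\}$ is bounded in $\ld$. In view of \eqref{hat} and \eqref{upper}, it remains to prove
\begin{equation}\label{lower}
\widehat J_\e(g)\ge\JJ(\bar g)-C\sqrt\e\qquad\text{for all }g\in\FF\text{ with }\|g-\bar g\|_{\ld}<3r/4,
\end{equation}
where $C$ and the smallness of $\e$ do not depend on $g$. By \eqref{lipmu}, $\widehat J_\e$ is continuous on $\ld$, so we may assume that $g\in\Fs$.

Put $\mu:=\mu_\e(g)$. Integrating the equation for $w_\mu$ and using $\partial_nw_\mu\le0$ on $\partial D$, we find $\int_DH_\e(g)w_\mu\,dx\le\e|D|$. The set
\[
K:=\{g\le0\}\cup\{w_\mu\ge\sqrt\e\}
\]
is a compact subset of $D$ that contains $\bar E$. Choose a smooth open set $U$ with $K\subset U\Subset D$ and $|U\setminus K|\le\sqrt\e$. Then $\int_UH_\e(g)\,dx\le(1+|D|)\sqrt\e$, and consequently
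\begin{equation}\label{vol}
|U|\le\int_D(1-H_\e(g))\,dx+C\sqrt\e,\qquad|U\cap\{g\ge\e\}|\le C\sqrt\e.
\end{equation}
In $\Omega_{\bar g}\setminus U$ we have $\bar g<0<g$, hence $|\bar g|\le|g-\bar g|$. In $(U\setminus\Omega_{\bar g})\cap\{g<\e\}$ we have $0\le\bar g\le|g-\bar g|+\e$. Together with \eqref{vol}, this shows
\[
\|\bar g\|_{L^2(U\triangle\Omega_{\bar g})}\le\|g-\bar g\|_{\ld}+C\e^{1/4}<r.
\]
Thus Lemma \ref{lem:relax} applies. Since $w_\mu\le\sqrt\e$ outside $U$, Lemma \ref{lem:tors} gives $\|\widehat S_\e(g)-y(U,\mu)\|_{\ld}\le C\sqrt\e$. With \eqref{apriori} and \eqref{vol}, we obtain \eqref{lower}. \hfill$\square$

\section{A problem with a second, non-classical optimal state}\label{sec:4}
We now construct the example. Throughout this section, $\alpha\ge0$ is arbitrary and
\[
\beta:=\max\{\cdot,0\},\qquad D:=B_2,\qquad B:=B_1,\qquad E:=B\setminus\bar Q,
\]
where $Q$ is a convex $C^\infty$ domain with
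\[
(0,1/10)^2\subset Q\subset B_{1/4}\cap\{x_1>0\}.
\]
The optimal shape will be $B$, and holes will form in $Q$. To work with mostly positive functions, we use $z=-y$, $z_d=-y_d$ and $F=-f$. The state equation with potential $\mu$ then becomes
\[
-\Delta z-z^-+\mu z=F.
\]
The difference quotients $c$ of the nonlinearity $z\mapsto-z^-$ take values in $[0,1]$.

\subsection{A measure on a Cantor set}\label{sec:cantor}
Cantor sets of dimension zero and positive logarithmic capacity are classical \cite{carleson}. We need one whose discretizations have uniformly bounded potentials.

Let $\ell_n:=4^{-n^2}/20$. Start from $[0,\ell_0]$ and, at step $n\ge1$, replace each interval by its two closed end intervals of length $\ell_n$. The resulting Cantor set has Hausdorff dimension zero. Let $\sigma$ be the probability measure that gives mass $2^{-n}$ to each interval of step $n$. We also view $\sigma$ as a measure on $\{0\}\times[0,1/20]\subset\partial Q$. For $\sqrt\e<1/20$, let
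\[
I_j:=[j\sqrt\e,(j+1)\sqrt\e),\qquad Q_j:=(0,\sqrt\e)\times\operatorname{int}I_j,\qquad\sigma_\e:=\sum_j\frac{\sigma(I_j)}{\e}\mathbf 1_{Q_j}.
\]
Here and below, $j$ runs only over the indices with $\sigma(I_j)>0$. In particular, $Q_j\subset Q$. We identify $\sigma_\e$ with the measure $\sigma_\e\,dx$. The least $n$ with $\ell_n\le\sqrt\e$ is at most $1+\sqrt{|\log\e|}$, and each interval of that step meets at most two of the $I_j$. So the number $N_\e$ of squares satisfies
\begin{equation}\label{N}
N_\e\le4\cdot2^{\sqrt{|\log\e|}}.
\end{equation}

\begin{lemma}\label{lem:pot}
There is $\Lambda\ge1$, independent of $\e$, such that the Green potentials of $\sigma$ and of $\sigma_\e$, in $B$ as well as in $D$, are bounded by $\Lambda$. In particular, $\sigma\in H^{-1}(D)$.
\end{lemma}
\begin{proof}
Let $\omega(t)$ be the supremum of $\sigma(I)$ over the intervals $I$ of length $t$. The intervals of step $n$ are at least $2\ell_n$ apart, so $\omega(t)\le2^{-n}$ for $t\le\ell_n$. Hence
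\[
\int_0^{\ell_0}\omega(t)\,\frac{dt}t\le\sum_{n\ge0}2^{-n}(2n+1)\log4<\infty.
\]
We have $\sigma(B_t(x))\le\omega(4t)$ for all $t$. Moreover, $\sigma_\e(B_t(x))$ is at most $\omega(4t)$ if $t\ge\sqrt\e$, and at most $\pi t^2/\e$ otherwise. For $\lambda\in\{\sigma,\sigma_\e\}$ and $x\in D$, it follows that
\[
\int\log\frac4{|x-x'|}\,d\lambda(x')=\int_0^4\lambda(B_t(x))\,\frac{dt}t\le\frac\pi2+\int_0^{16}\omega(t)\,\frac{dt}t=:\Lambda.
\]
The kernel on the left dominates both Green functions. A finite measure with bounded Green potential has finite energy, which gives the last assertion.
\end{proof}

From now on, $\kappa:=1/(4\Lambda)\le1/4$.

\subsection{The two competing states}
Let $x_0:=(-1/2,0)$. Fix $\chi\in C_c^\infty(B_{1/10}(x_0))$ with $0\le\chi\le1$ and $\chi=1$ in $B_{1/20}(x_0)$. Fix also $q\in C_c^\infty(B_{1/20}(x_0))$ with $q\ge0$ and $\int q\,dx=1$. For a number $\delta\in(0,1/2)$, to be chosen in Lemma \ref{lem:wells}, we set
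\[
\phi:=\chi\,(\delta-1+|x|^2),\qquad F:=4-\Delta\phi,\qquad z^\star:=(1-|x|^2)^++\phi.
\]
Then $\phi\in C_c^\infty(E)$ and $-1\le\phi\le0$. The function $z^\star$ is positive in $B$, so it is the state of the shape $B$. It equals $\delta$ on $\spt q$.

The second state $z^\circ\in H_0^1(B)$, extended by zero, is the solution of
\begin{equation}\label{zcirc}
-\Delta z^\circ-(z^\circ)^-=F-\kappa\sigma\quad\text{in }B.
\end{equation}
Since $(-\Delta+c)(z^\star-z^\circ)=\kappa\sigma$, the strong maximum principle and Lemma \ref{lem:pot} give
\begin{equation}\label{diff}
0<z^\star-z^\circ\le1/4\quad\text{in }B.
\end{equation}

\begin{definition}[Generalized states]
Let $\ZZ$ be the set of all $z\in\hd$ with $\phi\le z\le5$ for which
\[
-\Delta z-z^-=F-\nu_z\quad\text{in }\mathcal D'(B)
\]
holds with a finite non-negative measure $\nu_z$ supported in $\bar Q$.
\end{definition}

\begin{lemma}\label{lem:Z}
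The set $\ZZ$ contains $z^\circ$, all $-\cS(g)$ with $g\in\Fs$, and all $-\widehat S_\e(g)$ with $g\in\FF$. Moreover, $-\widehat S_\e(g)\le5w_{\mu_\e(g)}$ for $g\in\FF$.
\end{lemma}
\begin{proof}
Let $z=-y(U,\mu)$, where $E\subset U$ and $\mu=0$ in $E$. Then $\phi$ is a subsolution, so $z\ge\phi$. It follows that $(-\Delta+\mu)(z-\phi)=4+z^-\le5$ in $U$, whence $z\le z-\phi\le5w_\mu\le5$.

For $z=-\widehat S_\e(g)$, we have $\nu_z=\mu_\e(g)z\,\mathbf 1_Q\,dx\ge0$. For $z=-\cS(g)$, the measure $\nu_z$ is the sum of $4\cdot\mathbf 1_{B\setminus\Omega_g}\,dx$ and the line measure with density $-\partial_nz$ on $B\cap\partial\Omega_g$. This density is non-negative because $z\ge0$ near $\partial\Omega_g$. Finally, \eqref{diff} gives $z^\circ\le1$ in $B$ and $z^\circ\ge1/2$ in $\bar B_{1/3}$. Comparison in $B\setminus\bar B_{1/3}$ then yields $z^\circ\ge\phi$.
\end{proof}

For $z\in\ZZ$, we introduce the non-negative quantities
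\[
m(z):=\nu_z(\bar Q),\quad p(z):=\int x_1\,d\nu_z,\quad b(z):=\int_{\partial B}z\,d\mathcal H^1,\quad G(z):=\int_Eq\,z^+\,dx.
\]
The construction rests on the fact that, on $\ZZ$, all four are \emph{affine} functions of $z|_E$. To see this, choose $\xi\in C_c^\infty(B_{1/3})$ with $0\le\xi\le1$ and $\xi=1$ near $\bar Q$. Choose also $\eta\in C^\infty(\R^2)$ with $\eta=0$ in $B_{2/3}$ and $\eta=1$ outside $B_{3/4}$. In $B\setminus\spt\chi$ we have $z\ge0$ and $-\Delta z=4-\nu_z$. In $E$ we have $z^+=z-\Delta z-F$. Therefore
\begin{equation}\label{affine}
\begin{aligned}
m(z)&=\int_B(4\xi+z\Delta\xi)\,dx,\\
p(z)&=\int_B(4x_1\xi+z\psi_p)\,dx,&\qquad\psi_p&:=\Delta(x_1\xi),\\
b(z)&=\int_B(4\eta\log|x|+z\psi_b)\,dx,&\psi_b&:=\Delta(\eta\log|x|),\\
G(z)&=\int_B(-qF+z\psi_G)\,dx,&\psi_G&:=q-\Delta q.
\end{aligned}
\end{equation}
The functions $\Delta\xi,\psi_p,\psi_b,\psi_G$ belong to $C_c^\infty(E)$. The first identity also shows that $m(z)\le\bar m:=\int_B(4\xi+5|\Delta\xi|)\,dx$.

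Finally, we define the flux
\[
\Phi(z):=\int_B(4\eta+z\Delta\eta)\,dx.
\]
It is continuous with respect to the $L^1(B)$-norm. If $z\in\ZZ$ is of class $H^2$ in $B\setminus\bar B_{2/3}$, Green's formula gives $\Phi(z)=-\int_{\partial B}\partial_nz\,d\mathcal H^1$. The positive function $z^\star-z^\circ$ is harmonic in that annulus and vanishes on $\partial B$. So Hopf's lemma implies
\begin{equation}\label{flux}
\Phi(z^\circ)<\Phi(z^\star).
\end{equation}

The next lemma uses the kink of $\beta$ to create two wells, one at $z^\star$ and one at $z^\circ$. We abbreviate
\[
R(z):=\min\big\{m(z),\ \|z-z^\circ\|^2_{L^2(E)}\big\}.
\]

\begin{lemma}\label{lem:wells}
One can choose $\delta\in(0,1/2)$ and $M,C_0,C_1>0$ such that, for all $z\in\ZZ$,
\begin{align}
\|z-z^\star\|_{L^1(B)}&\le C_0\,(m(z)+b(z)),\label{L1}\\
\|z-z^\circ\|^2_{L^2(E)}-MG(z)&\ge R(z)-C_1b(z),\label{wells}
\end{align}
and such that the left-hand side of \eqref{wells} vanishes for $z=z^\star$.
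\end{lemma}
\begin{proof}
We omit the argument $z$ of $m$ and $b$. The function $d:=z^\star-z$ solves $(-\Delta+c)d=\nu_z$ in $B$, with $0\le c\le1$. Write $d=d_1-d_2$, where $d_1\in H_0^1(B)$ solves the same equation and $d_2$ solves the homogeneous equation with the boundary values $z\ge0$. By the maximum principle, $d_1$ lies between the Green potentials of $\nu_z$ for $-\Delta+1$ and for $-\Delta$. Likewise, $d_2$ lies between $0$ and the harmonic extension of $z|_{\partial B}$. The Green function of $-\Delta+1$ in $B$ has a positive minimum on $\spt q\times\bar Q$. Hence there are $c_0,C_0>0$, independent of $z$ and of $\delta$, such that \eqref{L1} holds and
\begin{equation}\label{sensor}
d\ge c_0m-C_0b\quad\text{on }\spt q.
\end{equation}

For $z=z^\circ$ we have $m=\kappa$ and $b=0$. Thus \eqref{sensor} gives $a:=\|z^\star-z^\circ\|^2_{L^2(E)}\ge a_0$, with $a_0>0$ independent of $\delta$. We fix $\delta$ so small that $a_0c_0/\delta\ge C_0+1$, and we set
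\[
M:=a/\delta,\qquad C_1:=(M+1)C_0.
\]
Since $G(z^\star)=\delta$, the last assertion of the lemma holds. For general $z\in\ZZ$, \eqref{sensor} yields
\[
G(z)=\int_Eq\,(\delta-d)^+\,dx\le(\delta-c_0m)^++C_0b.
\]
If $c_0m\ge\delta$, this proves \eqref{wells}. Otherwise we use \eqref{diff} and \eqref{L1} to get
\[
\|z-z^\circ\|^2_{L^2(E)}\ge a-2\int_E(z^\star-z^\circ)\,d\,dx\ge a-C_0(m+b).
\]
The left-hand side of \eqref{wells} is then at least $(Mc_0-C_0)m-C_1b\ge m-C_1b$.
\end{proof}

When $\alpha>0$, holes save volume, and this saving has to be compensated. The functional $p$ does so, although it does not see the measure $\sigma$. The following estimate is a variant of the fact that half-plane capacity controls area, cf.\ \cite{lln}.

\begin{lemma}\label{lem:area}
For each $z\in\ZZ$, the set $\Sigma_z:=\{x\in Q:z(x)\le x_1/50\}$ satisfies $|\Sigma_z|\le50\,p(z)$.
\end{lemma}
\begin{proof}
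Put $\gamma:=1/50$ and $B^+:=B_{1/3}\cap\{x_1>0\}$. Since $\nu_z\in H^{-1}(B)$, there is $0\le v\in H_0^1(B^+)$ with $-\Delta v=\nu_z$ in $B^+$. Then $-\Delta(z+v)=4$ and $z+v\ge0$ in $B^+$. The function $x_1(1/9-|x|^2)$ vanishes on $\partial B^+$, and its negative Laplacian is $8x_1\le4$. By comparison,
\[
z+v\ge x_1(1/9-|x|^2)\ge2\gamma x_1\quad\text{in }Q.
\]
Hence $v_0:=\min\{v,\gamma x_1\}\in H_0^1(B^+)$ equals $\gamma x_1$ on $\Sigma_z$, and so $\int|\nabla v_0|^2\,dx\ge\gamma^2|\Sigma_z|$. Next, $v-v_0=(v-\gamma x_1)^+$ belongs to $H_0^1(B^+)$, which implies
\[
\int_{B^+}\nabla(v-v_0)\cdot\nabla v_0\,dx=\gamma\int_{B^+}\partial_1(v-\gamma x_1)^+\,dx=0.
\]
We conclude that
\[
\gamma^2|\Sigma_z|\le\int_{B^+}\nabla v\cdot\nabla v_0\,dx=\langle\nu_z,v_0\rangle\le\gamma\,p(z).
\]
For the last inequality, approximate $v_0$ in $H_0^1(B^+)$ by $\min\{v_n,\gamma x_1\}$, where $0\le v_n\in C_c^\infty(B^+)$ and $v_n\to v$.
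\end{proof}

\subsection{The desired state and the optimal shape}
Set $K_1:=50\alpha+1$ and $C_2:=\alpha(1+50\bar m)$. By \eqref{flux}, we can fix $K_2>C_1$ so large that
\begin{equation}\label{K2}
(K_2-C_1)\,\Phi(z^\star)>K_2\,\Phi(z^\circ)+3(K_1+C_2).
\end{equation}
The data of the example are $f:=-F$ and $y_d:=-z_d$, where
\[
z_d:=z^\circ+\tfrac12\,(M\psi_G-K_1\psi_p-K_2\psi_b)\in H^1(E)\cap L^\infty(E).
\]
They depend neither on $s$ nor on $\e$. By \eqref{affine}, there is a constant $c_\star$ such that
\begin{equation}\label{cost}
\|z-z_d\|^2_{L^2(E)}=c_\star+\|z-z^\circ\|^2_{L^2(E)}-MG(z)+K_1p(z)+K_2b(z)\quad\forall\,z\in\ZZ.
\end{equation}
In view of Lemma \ref{lem:wells}, the shape $B$ has the cost $J^\star:=c_\star+\alpha|B|$.

\begin{proposition}\label{prop:opt}
The disc $B$ is the unique optimal shape of \eqref{psh}. No $\Omega\in\OO$ satisfies $y_\Omega=-z^\circ$ in $E$.
\end{proposition}
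\begin{proof}
Let $\Omega\in\OO$ and $z:=-y_\Omega\in\ZZ$. Since $Q\setminus\Omega\subset\Sigma_z$, Lemma \ref{lem:area} gives $|B\setminus\Omega|\le50\,p(z)$. By \eqref{cost} and \eqref{wells}, the cost of $\Omega$ is at least
\[
J^\star+R(z)+p(z)+(K_2-C_1)\,b(z).
\]
Thus $B$ is optimal, and each optimal shape satisfies $p(z)=b(z)=0$.

These two identities force $\Omega=B$. Indeed, the first one gives $|B\setminus\Omega|=0$, hence $B\subset\Omega$ because $\Omega$ is of class $C^2$. If $\Omega\ne B$, the connected set $\Omega$ contains a point of $\partial B$. Near that point, $z\ge0$ and $-\Delta z=4$, so $z>0$. This contradicts $b(z)=0$.

Finally, suppose that $z=z^\circ$ in $E$. Then \eqref{affine} gives $p(z)=p(z^\circ)=0$ and $b(z)=b(z^\circ)=0$. Hence $\Omega=B$ and $z=z^\star$, contrary to \eqref{diff}.
\end{proof}

\subsection{Estimates for the approximating problem}
We now compare the penalization errors at $z^\star$ and at $z^\circ$. They are governed by the boundary layer outside $B$. Let $\rho_\e$ be the radial solution of
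\[
-\Delta\rho_\e+\rho_\e/\e=0\ \text{ in }D\setminus\bar B,\qquad\rho_\e=1\ \text{ on }\partial B,\qquad\rho_\e=0\ \text{ on }\partial D.
\]
Then $0\le\rho_\e\le1$ and
\[
k_\e:=-\rho_\e'(1)=\min\Big\{\int_1^2\big(\rho'(t)^2+\rho(t)^2/\e\big)\,t\,dt:\ \rho(1)=1,\ \rho(2)=0\Big\}.
\]
The inequality $\rho'^2+\rho^2/\e\ge2|\rho\rho'|/\sqrt\e$ and the test function $(1-(t-1)/\sqrt\e)^+$ give
\begin{equation}\label{k}
1\le\sqrt\e\,k_\e\le3,\qquad\|\rho_\e\|_{L^2(D\setminus B)}^2\le2\pi\e k_\e\to0.
\end{equation}

\begin{lemma}\label{lem:low}
Let $g\in\FF$ and $z:=-\widehat S_\e(g)$. Then
\begin{align}
k_\e b(z)-\Phi(z)&=\int_{D\setminus B}\rho_\e\Big(4+\frac{1-H_\e(g)}\e\,z\Big)\,dx\ge0,\label{robin}\\
\widehat J_\e(g)&\ge J^\star+R(z)+p(z)+(K_2-C_1)\,b(z)-C_2\sqrt\e.\label{low}
\end{align}
\end{lemma}
\begin{proof}
We have $z\in H^2(D)$. In $D\setminus\bar B$, it holds that $z\ge0$ and $-\Delta z+z/\e=4+(1-H_\e(g))z/\e$. Multiplying by $\rho_\e$ and applying Green's formula yields \eqref{robin}.

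To prove \eqref{low}, we cover $Q$ by $\Sigma_z$, the strip $Q\cap\{x_1<\sqrt\e\}$, and the rest. On the rest, $z\ge\sqrt\e/50$. Since $\int_QH_\e(g)z\,dx=\e\,m(z)$, Lemma \ref{lem:area} gives
\[
\int_QH_\e(g)\,dx\le50\,p(z)+\sqrt\e+50\,\bar m\sqrt\e.
\]
Moreover, $\int_D(1-H_\e(g))\,dx\ge|B|-\int_QH_\e(g)\,dx$. Now \eqref{low} follows from \eqref{cost} and \eqref{wells}.
\end{proof}

The following lemma is the only step that uses $s<1/2$.

\begin{lemma}\label{lem:comp}
Let $s\in(0,1/2)$ and let $\bar g$ be a parametrization of $B$. There are $g_\e\in\FF$ with $\|g_\e-\bar g\|_\WW^2=o(\sqrt\e)$ and
\begin{equation}\label{comp}
j_\e(g_\e)\le J^\star+\frac{K_2\,\Phi(z^\circ)}{k_\e}+K_1\sqrt\e+o(\sqrt\e).
\end{equation}
\end{lemma}
\begin{proof}
\emph{(i) Definition of $g_\e$.} We prescribe the state first and then read off the control. Let $z_\e\in\hd\cap H^2(D)$ solve
\[
-\Delta z_\e-z_\e^-+\mu_\e(\bar g)z_\e=F-\kappa\sigma_\e\quad\text{in }D,
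\]
and put $z_\e^\star:=-\widehat S_\e(\bar g)$. Lemma \ref{lem:pot} gives $0\le z_\e^\star-z_\e\le1/4$. Comparison in $B$ gives $z_\e^\star\ge z^\star$. As $z^\star\ge15/16$ in $Q$, we get $z_\e\ge1/2$ in $Q$. Hence $\theta:=\kappa\sigma(I_j)/z_\e$ takes values in $(0,1/2]$ on $Q_j$. Let $h$ be the inverse of $H_1:[0,1/2]\to[0,1/2]$, and define
\[
g_\e:=\e\,h(\theta)\ \text{ on each }Q_j,\qquad g_\e:=\bar g\ \text{ elsewhere}.
\]
Then $\mu_\e(g_\e)z_\e=\mu_\e(\bar g)z_\e+\kappa\sigma_\e$, that is, $z_\e=-\widehat S_\e(g_\e)$.

\emph{(ii) The proximal term.} With $t=h(\theta)$, we have $\theta h'(\theta)=t(3-2t)/(6(1-t))\le1/2$. Thus $|\nabla g_\e|\le\e|\nabla z_\e|$ in each $Q_j$, and $\nabla z_\e$ is bounded in $\ld$ by \eqref{apriori}. Extend $u:=g_\e-\bar g$ by zero to $\R^2$. Then $|u|\le C$, the support of $u$ has measure at most $N_\e\e$, and the total variation of $u$ is at most $CN_\e\sqrt\e$. Consequently,
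\[
\|u(\cdot+x)-u\|^2_{L^2(\R^2)}\le CN_\e\min\{\sqrt\e\,|x|,\e\}\qquad\forall\,x\in\R^2.
\]
We integrate against $|x|^{-2-2s}\,dx$. Since $0<s<1/2$, we obtain with \eqref{N}
\[
\|g_\e-\bar g\|_\WW^2\le CN_\e\,\e^{1-s}=o(\sqrt\e).
\]
As $g_\e=\bar g$ in $E$, we have $g_\e\in\FF$. Hence $z_\e\in\ZZ$, with $\nu_{z_\e}=\kappa\sigma_\e$.

\emph{(iii) The distance from $z_\e$ to $z^\circ$.} By Lemmas \ref{lem:Z} and \ref{lem:layer},
\begin{equation}\label{outside}
0\le z_\e\le z_\e^\star\le C\sqrt\e\quad\text{in }D\setminus B.
\end{equation}
In $B$ we have $(-\Delta+c)(z_\e-z^\circ)=\kappa(\sigma-\sigma_\e)$, with $0\le c\le1$. Let $e\in H_0^1(B)$ solve the same linear equation. Then $|z_\e-z^\circ-e|\le C\sqrt\e$ by \eqref{outside} and the maximum principle. The solution $\psi\in H_0^1(B)$ of $(-\Delta+c)\psi=e$ satisfies
\[
\|\psi\|_{C^{0,3/4}(\bar B)}\le C\|\psi\|_{H^2(B)}\le C\|e\|_{L^2(B)}.
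\]
The measure $\sigma_\e$ arises from $\sigma$ by moving mass over distances of at most $\sqrt{2\e}$. Therefore
\[
\|e\|^2_{L^2(B)}=\kappa\int\psi\,d(\sigma-\sigma_\e)\le C\e^{3/8}\|e\|_{L^2(B)}.
\]
We arrive at $\|z_\e-z^\circ\|^2_{L^2(B)}\le C\e^{3/4}=o(\sqrt\e)$.

\emph{(iv) The objective.} By \eqref{k}, \eqref{outside} and $|\{0\le\bar g<\e\}|\le C\e$, the integral in \eqref{robin} tends to zero for $g=g_\e$. Together with (iii), this gives $k_\e b(z_\e)\to\Phi(z^\circ)$. Furthermore,
\[
p(z_\e)\le\sqrt\e,\qquad G(z_\e)\ge0,\qquad\int_D(1-H_\e(g_\e))\,dx\le|B|+C\e.
\]
We insert these facts and (iii) into \eqref{cost}. With (ii) and \eqref{hat}, this yields \eqref{comp}.
\end{proof}

\section{The Sobolev order and the convergence of the states}\label{sec:5}
We are now ready for the main results. The first one extends \cite[Thm.\,5.2]{b1}, and the second one shows where such extensions end.

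\begin{theorem}\label{thm:pos}
Let Assumption \ref{assu} hold and let $s\in(0,2]$. Let $\bar g$ be optimal for \eqref{p} with radius $r\in(0,\infty]$, and let $\{\bar g_\e\}$ be an approximating family. Then $\|\bar g_\e-\bar g\|_\WW\le C\e^{1/4}$, and $\bar g_\e$ is a local minimizer of \eqref{pe} in the $\ld$ sense for small $\e$. Moreover,
\[
S_\e(\bar g_\e)\to\cS(\bar g)\quad\text{strongly in }\hd\quad\text{as }\e\searrow0
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $s\ge1/2$;
\item[(ii)] condition \eqref{sign} holds and $\Omega_{\bar g}$ is connected.
\end{enumerate}
\end{theorem}
\begin{proof}
The estimate is contained in Proposition \ref{prop:val}. It shows that the ball constraint in Definition \ref{def:fam} is eventually inactive, which gives local optimality. Put $y_\e:=\widehat S_\e(\bar g_\e)$ and $\bar y:=\cS(\bar g)$, and suppose that $y_\e\weakly\widehat y$ in $\hd$ along a sequence $\e\searrow0$. By Lemma \ref{lem:weak}, $\widehat y\in H_0^1(\Omega_{\bar g})$. By the same lemma and \eqref{hat}, it suffices to prove $\widehat y=\bar y$. Note that $\beta(y_\e)\to\beta(\widehat y)$ in $\ld$, due to \eqref{apriori}.

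(i) By Proposition \ref{prop:val}, the restriction of $\bar g_\e-\bar g$ to $D\setminus\bar E$ has an extension $u_\e$ with $\|u_\e\|^2_{H^{1/2}(\R^2)}\le C\sqrt\e$. Let $\varphi\in C_c^\infty(\Omega_{\bar g})$, and choose $\tau>0$ with $\bar g\le-2\tau$ on $\spt\varphi$. Since $\bar g_\e\le0$ in $E$, we have
\[
\mu_\e(\bar g_\e)\le\e^{-1}\mathbf 1_{\{u_\e>2\tau\}}\quad\text{a.e.\ on }\spt\varphi.
\]
We test the equation for $y_\e$ with $\varphi\zeta_\e$, where $\zeta_\e$ is given by Lemma \ref{lem:cut}. That lemma and \eqref{apriori} show that $\varphi\zeta_\e\to\varphi$ in $\hd$ and
\[
\Big|\int_D\mu_\e(\bar g_\e)\,y_\e\,\varphi\,\zeta_\e\,dx\Big|\le\frac C\e\int_{\{u_\e>2\tau\}}\zeta_\e\,dx\to0.
\]
In the limit, $-\Delta\widehat y+\beta(\widehat y)=f$ in $\Omega_{\bar g}$. Hence $\widehat y=\bar y$.

(ii) Let $f\ge\beta(0)$ and $y_d\le0$; the other case is symmetric. Then $y_\e\ge0$, and so $-\Delta y_\e+\beta(y_\e)\le f$. Both inequalities pass to $\widehat y$, and comparison gives $0\le\widehat y\le\bar y$. Proposition \ref{prop:val} and Lemma \ref{lem:weak} imply $\|\widehat y-y_d\|_{L^2(E)}=\|\bar y-y_d\|_{L^2(E)}$. Since $y_d\le0$, this forces $\widehat y=\bar y$ in $E$. Thus $\bar y-\widehat y$ is a non-negative supersolution of $-\Delta+c$ in the connected set $\Omega_{\bar g}$ that vanishes in $E$. By the strong maximum principle, it vanishes identically.
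\end{proof}

\begin{theorem}\label{thm:neg}
Let $\beta=\max\{\cdot,0\}$, $D=B_2$ and $\alpha\ge0$. There are a $C^\infty$ domain $E\Subset D$, data $f\in C^\infty(\bar D)$ and $y_d\in H^1(E)\cap L^\infty(E)$, and a function $y^\circ\in H_0^1(B_1)$ with the following properties.
\begin{enumerate}
\item[(i)] The unit disc $B_1$ is the unique optimal shape of \eqref{psh}.
\item[(ii)] No $\Omega\in\OO$ satisfies $y_\Omega=y^\circ$ in $E$. One has
\[
-\Delta y^\circ+\beta(y^\circ)=f+\kappa\sigma\quad\text{in }B_1,
\]
where $\kappa>0$ and $\sigma$ is a probability measure on a Cantor set in $B_1$ of Hausdorff dimension zero.
\item[(iii)] For every $s\in(0,1/2)$, every parametrization $\bar g$ of $B_1$ and every approximating family $\{\bar g_\e\}$,
\[
\bar g_\e\to\bar g\ \text{ in }\WW,\qquad\text{but}\qquad S_\e(\bar g_\e)\weakly y^\circ\ne\cS(\bar g)\ \text{ in }\hd.
\]
In particular, this holds for every family of global minimizers of \eqref{pe}.
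\end{enumerate}
\end{theorem}
\begin{proof}
We take the data from section \ref{sec:4} and $y^\circ:=-z^\circ$. Assertions (i) and (ii) follow from Proposition \ref{prop:opt} and \eqref{zcirc}.

For (iii), let $g_\e$ be given by Lemma \ref{lem:comp}. Since $g_\e\to\bar g$ in $\ld$, we have
\begin{equation}\label{only}
j_\e(\bar g_\e)\le j_\e(g_\e)
\end{equation}
for small $\e$. In particular, $\{\bar g_\e\}$ is bounded in $\ld$. Put $\bar z_\e:=-\widehat S_\e(\bar g_\e)$. Combining \eqref{only} with \eqref{hat}, \eqref{low} and \eqref{comp} gives
\begin{equation}\label{main}
\begin{aligned}
R(\bar z_\e)+p(\bar z_\e)&+(K_2-C_1)\,b(\bar z_\e)+\tfrac12\|\bar g_\e-\bar g\|^2_\WW\\
&\le\frac{K_2\,\Phi(z^\circ)}{k_\e}+(K_1+C_2)\sqrt\e+o(\sqrt\e).
\end{aligned}
\end{equation}
The four terms on the left are non-negative, so each of them tends to zero.

We claim that $\bar z_\e\to z^\circ$ in $L^2(E)$. If not, the definition of $R$ shows that $m(\bar z_\e)\to0$ along a sequence $\e\searrow0$. Along this sequence, \eqref{L1} gives $\bar z_\e\to z^\star$ in $L^1(B)$, and hence $\Phi(\bar z_\e)\to\Phi(z^\star)$. We multiply \eqref{main} by $k_\e$ and use $k_\e b(\bar z_\e)\ge\Phi(\bar z_\e)$ from \eqref{robin}. With \eqref{k}, we obtain in the limit
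\[
(K_2-C_1)\,\Phi(z^\star)\le K_2\,\Phi(z^\circ)+3(K_1+C_2).
\]
This contradicts \eqref{K2} and proves the claim.

Now let $\widehat z$ be a weak accumulation point of the bounded family $\{\bar z_\e\}$ in $\hd$. By the claim and Lemma \ref{lem:weak}, $\widehat z=z^\circ$ a.e.\ outside $Q$. Thus $\widehat z-z^\circ\in H^1_0(Q)$. Each $\varphi\in C_c^\infty(Q)$ satisfies $|\varphi|\le Cx_1$ on $\bar Q$, so
\[
\Big|\int\varphi\,d\nu_{\bar z_\e}\Big|\le C\,p(\bar z_\e)\to0.
\]
Therefore $-\Delta\widehat z=4=-\Delta z^\circ$ in $Q$, and $\widehat z=z^\circ$. In view of \eqref{hat}, this proves (iii).
\end{proof}

Together, the two theorems give the exact range of $s$ in which \cite[Cor.\,5.4]{b1} is valid without sign conditions.

\begin{corollary}[The sharp Sobolev order]\label{cor}
For $s\in(0,2]$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $s\ge1/2$.
\item[(ii)] For all data satisfying Assumption \ref{assu} and each parametrization $\bar g$ of an optimal shape, \emph{some} family of global minimizers of \eqref{pe} satisfies $S_\e(\bar g_\e)\weakly\cS(\bar g)$ in $\hd$.
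\item[(iii)] For all such data and $\bar g$, \emph{every} family of global minimizers of \eqref{pe} satisfies $S_\e(\bar g_\e)\to\cS(\bar g)$ strongly in $\hd$.
\end{enumerate}
\end{corollary}

\begin{remark}[Other minimizers]
The proof of Theorem \ref{thm:neg} uses minimality only through \eqref{only}, and it tolerates an error $o(\sqrt\e)$ there. So it also applies to controls that are globally optimal up to $o(\sqrt\e)$. It applies as well to $\ld$-local minimizers that tend to $\bar g$ in $\ld$ and whose radii of optimality stay bounded away from zero. We do not exclude that some local minimizers with shrinking radii have the correct limit state.
\end{remark}

\begin{remark}[Scope of the example]
By Theorem \ref{thm:pos}(ii), the data in Theorem \ref{thm:neg} necessarily violate \eqref{sign}. The construction uses the kink of $\beta$ in Lemma \ref{lem:wells}. It also uses that the optimal shape shares its boundary with $E$, which is admitted in \cite{b1}. Whether the threshold is smaller for affine $\beta$, or for optimal shapes that contain $\bar E$, is left open.
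\end{remark}

\appendix
\section{A cut-off lemma}\label{app}
The following result is a quantitative form, adapted to the scale $\sqrt\e$, of the principle that concentration in a critical Sobolev embedding occurs only at points \cite{lions}.

\begin{lemma}\label{lem:cut}
Let $\tau>0$ and $\|u_\e\|^2_{H^{1/2}(\R^2)}\le C\sqrt\e$. Then there are Lipschitz functions $\zeta_\e:\R^2\to[0,1]$ and a constant $C_\tau$, independent of $\e$, such that
\[
\|1-\zeta_\e\|^2_{H^1(\R^2)}+\frac1\e\int_{\{u_\e>2\tau\}}\zeta_\e\,dx\le C_\tau|\log\e|^{-1/2}.
\]
\end{lemma}
\begin{proof}
The constants in this proof may depend on $\tau$. Write $[v]_P^2:=\int_P\int_P|v(x)-v(x')|^2|x-x'|^{-3}\,dx\,dx'$, and put $v:=(u_\e-\tau)^+$. The embedding $H^{1/2}(\R^2)\hookrightarrow L^4(\R^2)$ gives
\[
[v]^2_{\R^2}\le[u_\e]^2_{\R^2}\le C\sqrt\e,\qquad\|v\|^2_{L^2(\R^2)}\le\tau^{-2}\|u_\e\|^4_{L^4(\R^2)}\le C\e.
\]
Divide the plane into squares $P_i$ of side $\sqrt\e$, and set $m_i:=|P_i\cap\{u_\e>2\tau\}|/\e$. Rescaling the same embedding from the unit square, we find
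\[
\tau^2\sqrt{\e\,m_i}\le\|v\|^2_{L^4(P_i)}\le C\big([v]^2_{P_i}+\e^{-1/2}\|v\|^2_{L^2(P_i)}\big).
\]
Summation over $i$ yields $\sum_i\sqrt{m_i}\le C$.

Call $P_i$ heavy if $m_i>1/|\log\e|$. There are at most $C|\log\e|^{1/2}$ heavy squares, and the sum of the $m_i$ over all other squares is at most $C|\log\e|^{-1/2}$. For a heavy square with centre $a_i$, let $\eta_i$ be the continuous function that equals $1$ in $B_{\sqrt\e}(a_i)$, vanishes outside $B_{\e^{1/4}}(a_i)$, and is harmonic in between. Then $\eta_i=1$ on $P_i$ and
\[
\|\eta_i\|^2_{H^1(\R^2)}\le\frac{8\pi}{|\log\e|}+\pi\sqrt\e.
\]
Set $\zeta_\e:=1-\max_i\eta_i$, and $\zeta_\e:=1$ if no square is heavy. This function vanishes on all heavy squares, and $\|1-\zeta_\e\|_{H^1(\R^2)}^2\le\sum_i\|\eta_i\|^2_{H^1(\R^2)}$. Both terms in the assertion are therefore bounded by $C|\log\e|^{-1/2}$.
\end{proof}

\end{document}
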